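# Robust Learning of Set Functions that are Nearly Sparse in Non-Orthogonal Fourier Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Coverage functions, hypergraphs and preference models are sparse in the non-orthogonal Fourier (Möbius) basis, but the functions met in practice are only close to sparse. We give polynomial-time sparse Fourier transforms in this basis that tolerate worst-case errors. Let a bounded set function on $n$ elements be within root-mean-square distance $\eta$ of one with $k$ non-zero coefficients. With no assumption on the signs, positions or degrees of these coefficients, we compute a $2k$-sparse approximation with error $O(k^7)\eta$, and a $\mathrm{poly}(k/\varepsilon)$-sparse one with error $(1+\varepsilon)\eta$. For sparse coverage functions with pointwise noise $\eta$, $O(nk^2)$ deterministic queries give error $O(k^4)\eta$ on every set. We also prove that approximating a general coverage function within $1\pm\varepsilon$ takes $n^{\Omega(\log(1/\varepsilon))}$ queries, even if they are exact. Hence the known sketches of size $\mathrm{poly}(n,1/\varepsilon)$ cannot be found with $\mathrm{poly}(n,1/\varepsilon)$ value queries.

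## 1 Introduction

A set function $s:2^N\to\mathbb R$ on $n=|N|$ elements has $2^n$ values, so learning it from few queries requires structure. Wendler, Amrollahi, Seifert, Krause and Püschel (2021) showed that sparsity in a non-orthogonal Fourier basis is a useful structure for this purpose. Their algorithm **SSFT** recovers $k$ non-zero coefficients from $O(nk)$ queries.

The guarantee for **SSFT** needs exact sparsity, exact queries, and coefficients whose partial sums do not cancel. These requirements fail in some of their own applications, such as sensor placement. They point out that the basis lacks the restricted isometry property (RIP), and that robustness guarantees are therefore missing. The later algorithms of Erginbas et al. (2026) keep all three requirements.

For the orthogonal Walsh–Hadamard transform (WHT), the algorithm of Kushilevitz and Mansour (1993) needs none of them. Two obstacles stand in the way of an analogue. First, the triangular systems solved by **SSFT** can amplify errors by $2^{\Omega(k)}$ (see Goaoc et al. 2015, Example 2.6). Second, a small coefficient discarded in one iteration acts as noise in the next, so even moderate amplification can compound $n$ times. We overcome both by selecting frequencies without estimating their coefficients.

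**Contributions.**

1. We prove a substitute for RIP. Any $k$ normalized basis functions have condition number polynomial in $k$, regardless of $n$ and of their degrees (Theorem 1).
2. We give a robust sparse Fourier transform for all bounded set functions. It attains either sparsity $2k$ and error $O(k^7)\eta$ (Theorem 2), or sparsity $\mathrm{poly}(k/\varepsilon)$ and error $(1+\varepsilon)\eta$ (Theorem 3). There are no pathological inputs.
3. For coverage functions we give a deterministic variant that finds large coefficients of any degree and is accurate on every set (Theorem 4).
4. Chakrabarty and Huang (2012) asked whether the sparse sketches of coverage functions due to Badanidiyuru et al. (2012) can be found with polynomially many value queries. We show that no polynomial in $n$ and $1/\varepsilon$ suffices (Theorem 5). Consequently, a polynomial loss in Theorem 4 is unavoidable.

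Complete proofs are given in the appendix.

## 2 Fourier Transforms for Set Functions

**Set functions.** Let $N=\{x_1,\dots,x_n\}$ and $M_i=\{x_1,\dots,x_i\}$. We write $[P]$ for the indicator of a statement $P$. We set $\langle f,g\rangle=\mathbb E_A f(A)g(A)$ for uniform $A\subseteq N$, and $\|f\|^2=\langle f,f\rangle$. Running times count arithmetic operations.

**Fourier basis.** We use model 4 of Püschel and Wendler (2020):
$$s=\sum_{B\subseteq N}\widehat s(B)\,\phi_B,\qquad \phi_B(A)=[A\cap B=\emptyset].$$
We call $B$ a frequency and $|B|$ its degree. The function $s$ is *$k$-sparse* if at most $k$ coefficients are non-zero. Note that
$$\phi_B(A)=\phi_A(B),\qquad \phi_B(A\cup A')=\phi_B(A)\phi_B(A'). \tag{1}$$
Complementing $A$ gives the Möbius (AND) basis, and up to signs model 3, so the results transfer to these bases.

The functions $\psi_B=2^{|B|/2}\phi_B$ have norm one. The coefficients of $s$ with respect to them are $s^\circ(B)=2^{-|B|/2}\widehat s(B)$. For a family $\mathcal L$ of frequencies, $P_{\mathcal L}$ is the orthogonal projection onto the span of $\{\psi_B:B\in\mathcal L\}$.

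**Local orthonormal bases.** For fixed $C\subseteq N$, the functions
$$e_{C,S}(A)=2^{|C|/2}\,[A\cap C=S\cap C]\,(-1)^{|A\cap(S\setminus C)|},\qquad S\subseteq N,$$
form an orthonormal basis with $e_{C,\emptyset}=\psi_C$. Comparing the factors belonging to each element of $N$ gives
$$\psi_B=2^{-|B\triangle C|/2}\sum_{S\subseteq B\triangle C}e_{C,S},\qquad e_{C,S}\in\operatorname{span}\{\psi_{C\triangle S'}:S'\subseteq S\}. \tag{2}$$
In particular, $\langle\psi_B,\psi_C\rangle=2^{-|B\triangle C|/2}$.

**Coverage functions.** These are the functions $s(A)=\sum_{B\ne\emptyset}w_B[A\cap B\neq\emptyset]$ with weights $w_B\ge0$. They satisfy $\widehat s(B)=-w_B$ for $B\ne\emptyset$, and include facility location functions.

## 3 Learning Nearly Fourier-Sparse Set Functions

**Problem 1 (Robust sparse FT).** We are given $k$, $\eta\in(0,1]$, and query access to $f:2^N\to[-1,1]$. Some $k$-sparse $s$ satisfies $\|f-s\|\le\eta$. Find the large coefficients of $s$ and a sparse $g$ close to $f$.

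The difference $f-s$ is arbitrary, and $s$ need not be bounded by one.

### 3.1 Robust FT with Known Support

The $k=2^d$ subsets of a $d$-element set give a Gram matrix with smallest eigenvalue $(1-2^{-1/2})^d\approx k^{-1.77}$. Thus RIP fails by a polynomial factor. It never fails by more.

**Theorem 1.** Every $k$-sparse $s$ satisfies $\max_B s^\circ(B)^2\le 6k^9\|s\|^2$.

Least squares on a known support is therefore stable.

**Lemma 1.** Let $f:2^N\to[-1,1]$, $|\mathcal L|=L$ and $\gamma>0$. With $O(L(1+\gamma^{-2})\log(2L/\delta))$ queries and in polynomial time, one can compute $g$ with Fourier support in $\mathcal L$ such that $\|g-P_{\mathcal L}f\|\le\sqrt6\,L^{11/2}\gamma$ with probability at least $1-\delta$.

### 3.2 Robust FT with Unknown Support

Like **SSFT**, we extend candidate frequencies one element at a time. The query sets and the pruning rule are different. We use small query sets, because fixing many elements would magnify the mean-square error.

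**Lemma 2.** For any family $\mathcal C$ of $K\geq 1$ subsets of $M\subseteq N$, one can compute in polynomial time a family $\mathcal A$ of $K$ subsets of $M$, each of size at most $\log_2K$, such that the vectors $v_C=(\phi_C(A))_{A\in\mathcal A}$, $C\in\mathcal C$, are linearly independent.

**Algorithm.** The robust sparse Fourier transform **RSFT** starts with $\mathcal L=\{\emptyset\}$. For $i=1,\dots,n$ it performs the following steps.

1. Set $\mathcal C=\{C,\ C\cup\{x_i\}:C\in\mathcal L\}$ and $K=|\mathcal C|\le4k$.
2. Compute $\mathcal A$ and the vectors $v_C$ by Lemma 2, with $M=M_i$.
3. Use queries to form a positive definite matrix $G$ indexed by $\mathcal A$.
4. Give each $C\in\mathcal C$ the score $1/(v_C^\top G^{-1}v_C)$.
5. Let $\mathcal L$ consist of the $2k$ highest-scoring candidates, or of all candidates if there are fewer.

For Problem 1, step 3 draws $m=\lceil8(1+K^{-1}\eta^{-2})\ln(4nK/\delta)\rceil$ independent uniform sets $W_j\subseteq N$ and uses
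$$G=\frac1m\sum_{j=1}^m y_f(W_j)y_f(W_j)^\top+K^2\eta^2I,\qquad y_f(W)=(f(A\cup W))_{A\in\mathcal A}. \tag{3}$$
The coefficients on the final list are computed by Lemma 1.

**Analysis.** A candidate with a high score must lie close to a fixed subspace of dimension at most $k$. But independent integer vectors span a volume of at least one, so $2k$ of them cannot all be that close.

**Lemma 3 (Pruning).** Suppose $0\prec G\preceq H+\lambda I$, where $H\succeq0$ has rank at most $k$ and $\lambda>0$. If $C\in\mathcal C$ satisfies $G\succeq w\,v_Cv_C^\top$ with $w>4K\lambda$, then step 5 keeps $C$.

The lemma does not require $\mathcal C$ to contain the whole support. Frequencies discarded earlier are accounted for in the rank of $H$ and do not contribute to $\lambda$. This is why errors do not compound.

**Theorem 2.** For Problem 1, with probability at least $1-\delta$, the list of **RSFT** contains every $B$ with $|s^\circ(B)|>192k^6\eta$, and its $2k$-sparse output satisfies
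$$\|f-g\|\le304\,k^7\eta.$$
It uses $O(n(k+\eta^{-2})\log(2nk/\delta))$ queries and time polynomial in $n,k,1/\eta,\log(1/\delta)$.

### 3.3 Shrinking the Approximation Factor

**Algorithm.** The extension **RSFT+** enlarges the list of **RSFT** greedily. If the residual $r=f-P_{\mathcal L}f$ has norm above $(1+\varepsilon)\eta$, it correlates with some $\psi_B$. We cannot enumerate all such $B$. However, by (2), if $B$ is far from a set $C$, then some large coefficient of $r$ in the basis $(e_{C,S})_S$ identifies a quarter of $B\triangle C$. Repeating this brings us within distance $O(\log(2k/\varepsilon))$ of $B$, where a few frequencies suffice to reduce the residual. Appendix C gives the details.

**Theorem 3.** For Problem 1 and $\varepsilon\in(0,1]$, with probability at least $1-\delta$, **RSFT+** returns a $\mathrm{poly}(k/\varepsilon)$-sparse $g$ with
$$\|f-g\|\le(1+\varepsilon)\eta.$$
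It runs in time polynomial in $n,k,1/\varepsilon,1/\eta,\log(1/\delta)$.

The bound on the sparsity of $g$ depends on neither $n$ nor $\eta$.

### 3.4 Accuracy on Every Set

With arbitrary signs, accuracy on every set is out of reach even without noise. The indicator of a single set of size $\log_2k$ is $k$-sparse, and finding that set takes $\Omega\big(\binom n{\log_2k}\big)$ queries (cf. Roth and Benedek 1991). Coverage functions avoid this obstruction.

**Algorithm.** Run **RSFT**, but in step 3 use
$$G=\big(f(N)-f(A\cup A')\big)_{A,A'\in\mathcal A}+4K\eta I. \tag{4}$$

**Theorem 4.** Let $s$ be a coverage function with at most $k$ non-zero weights. Let $\eta>0$, and let $f:2^N\to\mathbb R$ satisfy $|f(A)-s(A)|\le\eta$ for all $A$. Deterministically, with $O(nk^2)$ queries to $f$, one can compute:

- (a) in polynomial time, at most $2k$ frequencies that include every $B$ with $w_B>384k^2\eta$;
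- (b) in polynomial time, an evaluator that answers any sequence of requests for values $s(A)$, each in polynomial time and within $2000k^4\eta$, using at most $k\log_2(2k)$ further queries in total;
- (c) in time $4^k\,\mathrm{poly}(n,k)$, a $(2k+1)$-sparse $g$ with $|g(A)-s(A)|\le2000k^4\eta$ for all $A$.

For example, $f$ may be any coverage function whose weights outside the largest $k$ sum to at most $\eta$.

**Lower bound.** Every coverage function is within a factor $1\pm\varepsilon$ of one with $\mathrm{poly}(n,1/\varepsilon)$ weights (Badanidiyuru et al. 2012). A sufficiently robust transform would find such a sketch from value queries. The next theorem rules this out, even for additive error and answers of unlimited precision.

**Theorem 5.** Let $n$ be sufficiently large and let $t$ be an integer with $1\le t\le\frac12\log_8n$. Suppose that a randomized algorithm, given exact value queries to any coverage function $c$, outputs with probability at least $2/3$ a function $h$ satisfying
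$$|h(A)-c(A)|\le8^{-t-1}c(N)\quad\text{for all }A.$$
Then it makes more than $n^{t/3}$ queries in the worst case.

**Corollary 1.** For any fixed $\gamma>0$, no algorithm with $\mathrm{poly}(n,k)$ queries achieves error $O(k^{1/2-\gamma})\eta$ on every set in the setting of Theorem 4.

## 4 Related Work

**Fourier-sparse learning.** The extend-and-prune scheme for this basis is due to Chakrabarty and Huang (2012) and Wendler et al. (2021). Erginbas et al. (2026) need only $O(kd\log(n/d))$ queries for degree $d$, assuming exact values and no cancellations. Kang et al. (2024) tolerate random noise, for randomly placed frequencies. Schapire and Sellie (1996) allow cancellations, using exact values and equivalence queries.

Robust algorithms exist for the WHT (Kushilevitz and Mansour 1993; Amrollahi et al. 2019). They can approximate a function whose non-orthogonal coefficients have a small absolute sum, but they do not preserve its sparsity in the non-orthogonal basis.

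**Other learning paradigms.** Feldman and Kothari (2014) learn coverage functions on most sets under the uniform distribution. Golowich, Liu and Shetty (2025) learn approximately low-rank sequence models from queries. Neither work recovers a Fourier support.

**Origins of the techniques.** The proof of Theorem 1 adapts methods from population recovery: the three-circle argument of Moitra and Saks (2013), and the near/far split with test functions on a downset from Lovett and Zhang (2015) and De, Saks and Tang (2016). Lemma 2 is the classical standard-monomial construction (Anstee, Rónyai and Sali 2002). Our score is a Christoffel function, known in signal processing as Capon's (1969) estimator. **RSFT+** is a form of orthogonal matching pursuit, and its search problem resembles agnostic tomography of product states (Chen et al. 2025). Parts (b) and (c) of Theorem 4 use the barycentric spanners of Awerbuch and Kleinberg (2008). Lemma 5 is a quantitative real version of a non-vanishing bound of Karpinski and Luby (1993).

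## 5 Conclusion

Sparsity in the non-orthogonal Fourier basis can be exploited in polynomial time under worst-case errors, despite the failure of RIP. Our exponents are not optimized, and we make no claim about practical performance. Three questions remain open: whether $O(k)$ terms and a constant approximation factor can be achieved together, whether Theorem 4(c) can run in polynomial time, and whether Theorem 5 has a matching upper bound.

# Appendix

## A Known Support

**Proof of Theorem 1.** Assume $s\ne0$. Let $C$ maximize $|s^\circ|$, and scale $s$ so that $s^\circ(C)=1$. Put $d_B=|B\triangle C|$, $\rho=2^{-1/2}$ and $\beta=5\rho/4$. Call a frequency $B$ in the support *near* if $\beta^{d_B}\ge1/(2k^4)$. The polynomial
$$p(z)=\sum_{B\text{ near}}s^\circ(B)z^{d_B}$$
satisfies $p(0)=1$, and $|p|\le k$ on the closed unit disk.

The map $z(w)=(w+3/4)/(1+3w/4)$ preserves that disk and sends $-3/4$ to $0$. Let $\mu=\max_{|w|=1/3}|p(z(w))|$, so $\mu\le k$. Hadamard's three-circle theorem with radii $1/3$, $3/4$ and $1$ gives
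$$1\le k(\mu/k)^{\ln(4/3)/\ln3}\le k(\mu/k)^{1/4}.$$
Hence $\mu\ge k^{-3}$. The image of $|w|=1/3$ is the circle with diameter $[5/9,13/15]\subset[3\rho/4,5\rho/4]$. So there is a complex $\zeta$ with $|\zeta|\le1/4$ such that $z=\rho(1+\zeta)$ satisfies $|p(z)|\ge k^{-3}$.

Let $\mathcal S$ be the family of sets contained in $B\triangle C$ for some near $B$, and define
$$\ell(u)=\sum_{S\in\mathcal S}\zeta^{|S|}\langle u,e_{C,S}\rangle.$$
By (2), $\ell(\psi_B)=z^{d_B}$ for near $B$, and $|\ell(\psi_B)|\le\beta^{d_B}$ for every $B$. Therefore
$$|\ell(s)|\ge k^{-3}-\frac{k}{2k^4}=\frac1{2k^3}.$$
Since $(17/16)^4\le32/25=\beta^{-2}$, every near $B$ has $(17/16)^{d_B}\le\beta^{-d_B/2}\le\sqrt2k^2$. By Cauchy–Schwarz and orthonormality,
$$|\ell(s)|^2\le\|s\|^2\sum_{S\in\mathcal S}16^{-|S|}\le\|s\|^2\sum_{B\text{ near}}(17/16)^{d_B}\le\sqrt2k^3\|s\|^2.$$
Thus $1\le4\sqrt2k^9\|s\|^2\le 6k^9\|s\|^2$. ∎

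**Proof of Lemma 1.** We have $\langle f,\psi_B\rangle=2^{-|B|/2}\,\mathbb E[f(A)\mid A\cap B=\emptyset]$. By Hoeffding's inequality, the stated number of queries gives estimates $b_B$ within $\gamma$ for all $B\in\mathcal L$. Solve $\langle g,\psi_B\rangle=b_B$ using the explicit Gram matrix. Then $u=g-P_{\mathcal L}f$ satisfies $|\langle u,\psi_B\rangle|\le\gamma$ for $B\in\mathcal L$. By Theorem 1,
$$\|u\|^2=\sum_{B\in\mathcal L}u^\circ(B)\langle u,\psi_B\rangle\le L\gamma\sqrt6L^{9/2}\|u\|.\qquad∎$$

## B RSFT: Support Discovery

**Proof of Lemma 2.** Take $\mathcal A(\mathcal C)=\emptyset$ if $\mathcal C$ is empty, and $\{\emptyset\}$ if it has one member. Otherwise choose $x\in M$. Let $\mathcal C_0=\{C\setminus\{x\}:C\in\mathcal C\}$, and let $\mathcal C_1$ consist of those $D\in\mathcal C_0$ for which both $D$ and $D\cup\{x\}$ lie in $\mathcal C$. Then $|\mathcal C_0|+|\mathcal C_1|=K$ and $|\mathcal C_1|\le K/2$. Recursing on $M\setminus\{x\}$, set
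$$\mathcal A(\mathcal C)=\mathcal A(\mathcal C_0)\cup\{A\cup\{x\}:A\in\mathcal A(\mathcal C_1)\}.$$
The size bounds follow by induction, and each level of the recursion handles at most $K$ sets.

Suppose $\sum_Ca_C\phi_C$ vanishes on $\mathcal A(\mathcal C)$, where $a_C=0$ outside $\mathcal C$. By induction, vanishing on $\mathcal A(\mathcal C_0)$ gives $a_D+a_{D\cup\{x\}}=0$ for all $D\in\mathcal C_0$. So only pairs with $D\in\mathcal C_1$ can be non-zero. The remaining equations say that $\sum_{D\in\mathcal C_1}a_D\phi_D$ vanishes on $\mathcal A(\mathcal C_1)$, so these pairs are zero too. ∎

**Proof of Lemma 3.** Testing $G\succeq wv_Cv_C^\top$ on the vector $G^{-1}v_C$ shows that $C$ has score at least $w$. It therefore suffices to show that fewer than $2k$ candidates score above $4K\lambda$.

Let $\Pi$ be the orthogonal projection onto $\ker H$. Then $G^{-1}\succeq(H+\lambda I)^{-1}\succeq\Pi/\lambda$. So the vector $v$ of any such candidate satisfies $|\Pi v|^2<1/(4K)$.

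Suppose $2k$ such vectors exist. Let $V$ have them as columns, with singular values $\sigma_1\ge\dots\ge\sigma_{2k}$. Its entries are $0$ or $1$, so $\sum_{j\le k}\sigma_j^2\le2kK$. Since $(I-\Pi)V$ has rank at most $k$, the Eckart–Young theorem gives
$$\sum_{j>k}\sigma_j^2\le\|\Pi V\|_F^2<\frac{k}{2K}.$$
Applying the AM–GM inequality to both groups,
$$\det(V^\top V)=\prod_j\sigma_j^2<(2K)^k(2K)^{-k}=1.$$
But $V$ has independent integer columns, so this determinant is a positive integer. This is a contradiction. ∎

Below we write $v_B=(\phi_B(A))_{A\in\mathcal A}$ for every $B\subseteq N$. In iteration $i$ we have $v_B=v_{B\cap M_i}$.

**Proof of Theorem 2.** Fix an iteration and condition on the earlier ones. Put $H=\mathbb E_W\,y_s(W)y_s(W)^\top$. By (1),
$$y_s(W)=\sum_Bs^\circ(B)\psi_B(W)v_B.$$
So $H$ has rank at most $k$, and $a^\top Ha=\|\sum_Bs^\circ(B)(a^\top v_B)\psi_B\|^2$ for every vector $a$. Theorem 1 yields
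$$H\succeq\frac{s^\circ(B)^2}{6k^9}\,v_Bv_B^\top\quad\text{for every }B. \tag{5}$$

The set $A\cup W$ is uniform among the supersets of $A$, so
$$\mathbb E|y_{f-s}(W)|^2\le\sum_{A\in\mathcal A}2^{|A|}\eta^2\le K^2\eta^2.$$
Apply $(a+b)(a+b)^\top\preceq2aa^\top+2bb^\top$ to $y_f=y_s+y_{f-s}$ and to $y_s=y_f-y_{f-s}$. For $\Gamma=\mathbb EG$ this gives $H/2\preceq\Gamma\preceq2H+3K^2\eta^2I$.

We use the matrix Chernoff bound (Tropp 2012, Theorem 1.1). If i.i.d. positive semidefinite $K\times K$ matrices have mean $I$ and norm at most $b$, then an average of $m$ of them has spectrum in $[1/2,2]$ except with probability at most $2Ke^{-m/(8b)}$. Apply it to $\Gamma^{-1/2}(y_fy_f^\top+K^2\eta^2I)\Gamma^{-1/2}$, with $b=1+K^{-1}\eta^{-2}$. Except with probability $\delta/(2n)$,
$$H/4\preceq G\preceq4H+6K^2\eta^2I. \tag{6}$$

Assume (6) holds in every iteration, and let $|s^\circ(B)|>192k^6\eta$. By (5), $G\succeq wv_Bv_B^\top$ with
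$$w=\frac{s^\circ(B)^2}{24k^9}>24(4k)^3\eta^2\ge4K\cdot6K^2\eta^2.$$
Lemma 3 and induction on $i$ show that $B\cap M_i$ is kept in iteration $i$. Hence $B$ is in the final list. It follows that
$$\sum_{B\notin\mathcal L}|s^\circ(B)|\le192k^7\eta,\qquad\|f-P_{\mathcal L}f\|\le193k^7\eta. \tag{7}$$
Lemma 1 with $\gamma=\sqrt k\,\eta$ and failure probability $\delta/2$ adds at most $111k^6\eta$ to the error. Each iteration makes $Km$ queries, which gives the stated count. ∎

## C RSFT+: Refinement

Let $\mathcal L$ be the current list, $L=|\mathcal L|$ and $r=f-P_{\mathcal L}f$. Since $\|P_{\mathcal L}f\|\le1$, Theorem 1 gives
$$\sum_B|(P_{\mathcal L}f)^\circ(B)|\le3L^6. \tag{8}$$

**Lemma 4.** There is a procedure $\mathrm{Heavy}(C,\theta)$ that, with probability at least $1-\delta$, lists every $S$ with $|\langle r,e_{C,S}\rangle|\ge\theta$ and no $S$ with $|\langle r,e_{C,S}\rangle|<\theta/2$. Its time is polynomial in $n,L,1/\theta,\log(1/\delta)$.

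*Proof.* For a set $S$ that must be listed, either $f$ or $P_{\mathcal L}f$ has an inner product of absolute value at least $\theta/2$ with $e_{C,S}$.

The number $\langle f,e_{C,S}\rangle$ is $2^{-|C|/2}$ times a normalized WHT coefficient of the restriction of $f$ to $\{A:A\cap C=S\cap C\}$. So the first case requires $2^{|C|}\le4/\theta^2$. If this holds, run the Kushilevitz–Mansour algorithm on each of the $2^{|C|}$ restrictions. For a $[-1,1]$-valued function, that algorithm lists all normalized WHT coefficients of magnitude at least $\theta/2$ in time $\mathrm{poly}(n,1/\theta,\log(1/\delta))$.

In the second case, (2) and (8) show that $S\subseteq B\triangle C$ for some $B\in\mathcal L$ with $2^{|B\triangle C|/2}\le6L^6/\theta$. These sets can be enumerated.

For each candidate, estimate $\langle f,e_{C,S}\rangle$ by sampling and $\langle P_{\mathcal L}f,e_{C,S}\rangle$ by Lemma 1, both within $\theta/8$. Keep it if the difference of the estimates has magnitude at least $3\theta/4$. ∎

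**Proof of Theorem 3.** Start with the list of **RSFT** and assume (7), which remains true when frequencies are added. Set
$$J=193k^7,\quad\tau=\varepsilon/J,\quad d_0=16\ln(2J/\tau),\quad\theta_0=\tau\eta2^{-d_0/2}.$$
**RSFT+** repeats the following pass.

1. Take $\mathcal L\cup\{\emptyset\}$ as the family of *centers*. Set $D=D_0:=2\log_2(4L^6/(\tau\eta))$.
2. While $D>d_0$: for every current center $C$ and every $S\in\mathrm{Heavy}(C,\tau\eta2^{-D/2}/2)$, add $C\triangle S$ as a center for the next round. Then replace $D$ by $3D/4$.
3. Look for a center $C$ and a set $S\in\mathrm{Heavy}(C,\theta_0)$ with $|S|\le d_0$. If there is such a pair, choose one and add $\{C\triangle S':S'\subseteq S\}$ to $\mathcal L$. Otherwise stop.

*The algorithm does not stop while $\|r\|>(1+\varepsilon)\eta$.* Since $r$ is orthogonal to $\psi_B$ for $B\in\mathcal L$,
$$\sum_{B\notin\mathcal L}s^\circ(B)\langle r,\psi_B\rangle=\|r\|^2-\langle r,f-s\rangle>\varepsilon\eta^2.$$
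By (7), some $B$ has $|\langle r,\psi_B\rangle|\ge\tau\eta$. Fix it. We have $|\langle f,\psi_B\rangle|\le2^{-|B|/2}$. Together with (2) and (8), this gives $\tau\eta\le4L^62^{-d/2}$, where $d$ is the smallest value of $|B\triangle C|$ over the initial centers. So $d\le D_0$.

Suppose a center $C$ has $d_0<d=|B\triangle C|\le D$. Expand $\langle r,\psi_B\rangle$ by (2). At most $2^de^{-d/8}$ subsets of $B\triangle C$ have size at most $d/4$. By Cauchy–Schwarz, they contribute at most $e^{-d/16}J\eta\le\tau\eta/2$. Hence some $S\subseteq B\triangle C$ with $|S|>d/4$ has $|\langle r,e_{C,S}\rangle|\ge\tau\eta2^{-d/2}/2$. Step 2 adds $C\triangle S$, which is within distance $3D/4$ of $B$.

After step 2, some center $C$ is therefore within $d_0$ of $B$. By (2), some $S\subseteq B\triangle C$ has $|\langle r,e_{C,S}\rangle|\ge\theta_0$, so step 3 finds a pair.

*Sparsity.* After step 3, the span of the list contains $e_{C,S}$ by (2). So $\|r\|^2$ decreases by at least $\theta_0^2/4$. There are at most $4(J/\tau)^22^{d_0}$ successful passes, and each adds at most $2^{d_0}$ frequencies. Both numbers are polynomial in $k/\varepsilon$.

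*Complexity.* By Parseval's identity, a call in step 2 returns at most $16(J/\tau)^22^D=4e^{d_0/8}2^D$ sets. As $D>d_0>90$, a round multiplies the number of centers by at most $4^D$. The values of $D$ sum to at most $4D_0$. So there are at most $(L+1)4^{4D_0}$ centers, a polynomial number. All thresholds are inverse polynomial, and a union bound covers all calls. The algorithm aborts if any of these size bounds is exceeded.

Finally, approximate $P_{\mathcal L}f$ within $\varepsilon\eta$ by Lemma 1. The error is at most $(1+2\varepsilon)\eta$, and halving $\varepsilon$ gives the theorem. ∎

## D Coverage Functions

**Proof of Theorem 4.** Put $s^c(A)=s(N)-s(A)=\sum_Bw_B\phi_B(A)$ and $f^c(A)=f(N)-f(A)$. These differ by at most $2\eta$.

(a) By (1), the matrix $H=(s^c(A\cup A'))_{A,A'\in\mathcal A}$ equals $\sum_Bw_Bv_Bv_B^\top$. A $K\times K$ matrix with entries bounded by $2\eta$ has norm at most $2K\eta$. So (4) satisfies
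$$H+2K\eta I\preceq G\preceq H+6K\eta I.$$
If $w_B>384k^2\eta$, then $w_B>24K^2\eta$, and Lemma 3 keeps $B\cap M_i$ in every iteration $i$. This uses at most $16nk^2+1$ queries.

(b) Let $q=\sum_{B\in\mathcal L}w_B\phi_B$, with $w_\emptyset=0$. Then $|q-s^c|\le384k^3\eta$ and $|q-f^c|\le\eta':=386k^3\eta$ everywhere. Let $L=|\mathcal L|$ and $u(A)=(\phi_B(A))_{B\in\mathcal L}$. By Lemma 2, choose and query sets $A_1,\dots,A_L$ whose rows $u(A_j)$ form a basis.

On request $A$, write $u(A)=\sum_j\alpha_ju(A_j)$. If some $|\alpha_j|>2$, query $A$ and replace $A_j$ by $A$, so that $\alpha$ becomes a unit vector. Return $f(N)-\sum_j\alpha_jf^c(A_j)$. Since $q(A)=\sum_j\alpha_jq(A_j)$, the error is at most $(2L+1)\eta'\le2000k^4\eta$.

Each replacement more than doubles the absolute determinant of the basis. That determinant is an integer between $1$ and $L^{L/2}$, so there are at most $k\log_2(2k)$ replacements.

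(c) For any $A$, let $\mathcal L'$ consist of the members of $\mathcal L$ disjoint from $A$. Then $u(A)=u(N\setminus\bigcup\mathcal L')$. So all rows arise from at most $4^k$ explicit sets. Scan these repeatedly until no replacement is possible. The answer in (b) is then a fixed affine function of $u(A)$, and hence is $(2k+1)$-sparse. ∎

## E The Query Lower Bound

We plant a signal on a hidden set $R$. Small queries rarely contain $R$. Large queries see an exponentially weak signal, which we mask by randomizing the weights. The next lemma ensures that no combination of queries cancels the mask.

**Lemma 5.** If $P$ is $Q$-sparse, $A\subseteq N$, and $B\subseteq N$ is uniform, then
$$\Pr\Big[|P(B)|\ge2^{-|A|-1}(4n)^{-\log_2Q}\,|\widehat P(A)|\Big]\ge2^{-|A|}/Q.$$

*Proof.* Assume $\widehat P(A)\ne0$ and allow real $Q\ge1$. We use induction on the number $m\le n$ of variables, with the factor $2^{-|A|-1}$ replaced by $2^{-|A|}(1-\frac1{2n})^m$. This suffices because $(1-\frac1{2n})^n\ge\frac12$. The case $m=0$ is immediate.

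Write $P=P_0+[x\notin B]P_1$, where $P_0$ and $P_1$ do not depend on $x$ and have at most $Q$ terms together. The two restrictions of $P$ are $P_0$ and $P_0+P_1$. Hence, for $i=0,1$,
$$\Pr[|P|\ge\theta/2]\ge\tfrac12\Pr[|P_i|\ge\theta]. \tag{9}$$
If $A\ne\emptyset$, choose $x\in A$, apply induction to $P_1$ and $A\setminus\{x\}$, and use (9).

If $A=\emptyset$, choose any $x$, and put $a=\widehat{P_0}(\emptyset)=\widehat P(\emptyset)$ and $b=\widehat{P_1}(\emptyset)$. If $|b|\le|a|/(2n)$, both restrictions are $Q$-sparse with constant coefficient of magnitude at least $(1-\frac1{2n})|a|$, and we apply induction to both. Otherwise, $P_0$ and $P_1$ both have constant coefficient of magnitude at least $|a|/(2n)$, and one of them is $(Q/2)$-sparse. Apply induction to that one and use (9). ∎

**Proof of Theorem 5.** Suppose that $n^{t/3}$ queries suffice, and put $Q=\lfloor n^{t/3}\rfloor+1$. All $o(1)$ terms below are uniform in $t$.

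*The mask.* There are $2^{O(nQ)}$ families of the form $\{B:|P(B)|\ge1\}$ with $P$ being $Q$-sparse. Indeed, there are at most $2^{nQ}$ choices of $Q$ frequencies, and for each choice the family is determined by a face of an arrangement of $2^{n+1}$ hyperplanes in $\mathbb R^Q$.

By random sampling and a union bound, for each $j\in\{0,\dots,n\}$ there is a family $\mathcal S_j$ of $O(2^jnQ^2)$ sets that meets every such family of density at least $2^{-j}/Q$. Let $\omega$ be the average of the uniform distributions on $\mathcal S_0,\dots,\mathcal S_n$. Lemma 5, used with $j=|A|$, shows that for every $Q$-sparse $P$,
$$\max_B\omega(B)|P(B)|\ge\frac1\Lambda\max_A4^{-|A|}|\widehat P(A)|, \tag{10}$$
where $\Lambda=O(n^2Q^2(4n)^{\log_2Q})=2^{O(\log^3n)}$.

*The instance.* Independently choose a uniform $t$-element set $R$, a uniform sign $\sigma$, and standard Gaussians $\xi_B$. Put $d(A)=8^{-|A|}[R\subseteq A]$ and
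$$s(A)=8^{-|A|}+\sigma d(A)+\sum_B\omega(B)\Big(1+\frac{\xi_B}{n^2}\Big)\phi_B(A),\qquad c(A)=s(\emptyset)-s(A).$$
Let $\pi$ be the distribution that puts each element in $B$ independently with probability $7/8$. By independence, the first two terms of $s$ together have Fourier coefficients
$$\pi(B)\Big(1+\sigma\prod_{x\in R}\frac{8[x\notin B]-1}{7}\Big)\ge0.$$
With probability $1-o(1)$, all $|\xi_B|\le n$. Then $c$ is a coverage function with $c(N)\le3$, and
$$|c(R)-c_0(R)+\sigma8^{-t}|\le1/n\le8^{-t-1},$$
where $c_0$ is the fixed function obtained by setting $\sigma=0$ and $\xi=0$. A correct output $h$ therefore satisfies $\sigma=\operatorname{sign}(c_0(R)-h(R))$. So this equality holds with probability at least $2/3-o(1)$.

*Indistinguishability.* Fix the algorithm's random choices. By adding $\emptyset$ and padding, we may assume that it makes exactly $Q$ distinct queries to $s$, whatever the answers. We compare three experiments. The *real* one is defined above. The *truncated* one replaces $d$ by $d'(A)=d(A)[|A|\ge\sqrt n]$. The *null* one replaces $d$ by $0$.

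Fix $R$ and $\sigma$. For any fixed family $\mathcal A$ of $Q$ queries, the answers are Gaussian, with the same covariance $\Sigma$ in all three experiments. For $y\in\mathbb R^{\mathcal A}$ put $P=\sum_Ay_A\phi_A$ and $Y=\max_A4^{-|A|}|y_A|$. By (1) and (10),
$$y^\top\Sigma y=n^{-4}\sum_B\omega(B)^2P(B)^2\ge\Big(\frac{Y}{n^2\Lambda}\Big)^2.$$
Also $|y^\top d'_{\mathcal A}|\le Q2^{-\sqrt n}\,Y$. Thus $\Sigma$ is invertible and, uniformly in $\mathcal A$,
$$(d'_{\mathcal A})^\top\Sigma^{-1}d'_{\mathcal A}=\max_{y\ne0}\frac{(y^\top d'_{\mathcal A})^2}{y^\top\Sigma y}\le\big(n^2\Lambda Q2^{-\sqrt n}\big)^2=o(1). \tag{11}$$

Now let the queries be adaptive. Given the previous answers, the next query is fixed. Its answer is Gaussian, with the same variance in the null and truncated experiments. Along any transcript, the squared differences of the conditional means, divided by these variances, sum to the left side of (11). This follows from the Cholesky factorization of $\Sigma$. By the chain rule for Kullback–Leibler divergence and Pinsker's inequality, the two transcript distributions are within $o(1)$ in total variation.

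In the null experiment the queries are independent of $R$. So the probability that some query of size less than $\sqrt n$ contains $R$ is at most $Qn^{-t/2}=o(1)$. This probability is then also $o(1)$ in the truncated experiment. When no such query occurs, the real and truncated runs with the same $\xi$ coincide.

Hence the joint law of $R$, $\sigma$ and the transcript in the real experiment is within $o(1)$ of its law in the null experiment. There, $\sigma$ is independent of $R$ and the transcript. So $\sigma=\operatorname{sign}(c_0(R)-h(R))$ holds with probability at most $1/2+o(1)$, a contradiction. ∎

**Proof of Corollary 1.** Let $c$ be a non-zero coverage function, normalized with one query so that $c(N)=1$. Sample $k$ frequencies according to their weights and give each sample weight $1/k$. By Hoeffding's inequality, the result is within $\eta=\sqrt{n/k}$ of $c$ everywhere, except with probability $2^{n+1}e^{-2n}<1$. So $f=c$ is a valid input with this $\eta$.

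Take $k=n^a$ for a fixed integer $a>1/(2\gamma)$. The supposed algorithm then has error $O(\sqrt n\,k^{-\gamma})=o(1)$ and makes at most $n^b$ queries for a fixed $b$. This contradicts Theorem 5 with a constant $t>3b$. ∎
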